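# Efficient contextual partial monitoring needs active regression, not offline regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite stochastic partial monitoring with i.i.d. contexts and a general model class. Balagopalan et al. (2026) showed that an offline regression oracle with a fast rate suffices for optimal regret in this setting, as it does for contextual bandits. We determine which oracle is necessary. Once the model class is closed under known post-processing of the outcome, every nontrivial learnable game is equivalent to a stream-based *active* regression problem. The reductions go both ways, are black-box and polynomial-time, and preserve any regret bound up to a factor $O(\log^3T)$. We then show that the offline oracle is not necessary. For a class built from Reed–Solomon codes, we obtain $\tilde O(\sqrt T)$ regret in polynomial time for every locally observable game and every context distribution. Yet beating the slow rate $n^{-1/2}$ polynomially in offline regression on this class would solve the polynomial reconstruction problem. In the black-box model the separation is unconditional.

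## 1 Introduction

A partial monitoring game $\mathcal G=(\boldsymbol L,\boldsymbol\Phi)$ has $k$ actions, $d$ outcomes, a loss matrix $\boldsymbol L\in[0,1]^{k\times d}$ and a feedback matrix $\boldsymbol\Phi\in[m]^{k\times d}$. In round $t$ of its contextual version, a context $\xi_t$ arrives i.i.d. from an unknown distribution and the learner picks an action $A_t$. An outcome $O_t$ is drawn from an unknown distribution $q^*(\xi_t)$, and only the symbol $\Phi_{A_tO_t}$ is revealed. With $L_a$ denoting row $a$ of $\boldsymbol L$, the regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\mathrm{gap}_{A_t}(q^*(\xi_t)),\qquad \mathrm{gap}_a(q)=L_aq-\min_bL_bq.$$

We use the two running examples of Balagopalan et al. (2026).

**Example 1: LLM routing.** Serving a weak model's answer costs $1$ if it is wrong, and reveals nothing. Calling a strong model costs $c\in(0,1)$ and shows whether the weak answer was right. This is apple tasting (Helmbold et al., 2000).

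**Example 2: label-efficient prediction.** The learner either guesses a binary label, with zero-one loss and no feedback, or pays $c\in(0,1)$ to see it.

A nontrivial finite game has regret of order $\sqrt T$ if it is locally observable, $T^{2/3}$ if it is only globally observable, and $T$ otherwise (Bartók et al., 2014). With a rich model class, the difficulty is to reach these rates efficiently.

**Related work: sufficient oracles.** Contextual bandits reduce to online regression (Foster and Rakhlin, 2020) and, for i.i.d. contexts, to offline regression (Simchi-Levi and Xu, 2022; Qin and Zhang, 2026). Balagopalan et al. (2026) extend both reductions to non-degenerate partial monitoring games. The offline reductions turn squared error $\beta/n$ from $n$ samples into regret about $\sqrt{\beta T}$. Their $\sqrt T$ guarantee therefore needs the fast rate $1/n$.

**Related work: necessary oracles.** Golowich et al. (2024) and Rohatgi and Foster (2025) study minimal oracles for reinforcement learning. Their reductions allow polynomial losses in sample size, and so do not distinguish fast rates from slow ones. Helmbold et al. (2000) relate noiseless apple tasting to mistake-bound learning. Antos et al. (2011) show that nontrivial learnable two-action games without contexts are bandits.

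This leaves a basic question. Does an efficient learner with optimal regret have to solve fast-rate offline regression, and if not, what does it have to solve?

**Contributions.** (1) We identify a necessary and sufficient oracle for every nontrivial globally observable game, including degenerate ones (Theorem 3.1). It is active regression, and the game determines only the price of a label and the size of the error that is forgiven. (2) We deduce that any contextual bandit algorithm can be converted into one for any locally observable game, and that $\sqrt T$ regret forces a fast rate in the number of *labels*. (3) We show that it does not force a fast rate in the number of *samples*, even for contextual bandits. The offline rate that follows in a black-box way is exactly $n^{-1/2}$, up to logarithms (Theorems 4.1 and 4.2).

## 2 Preliminaries

**Basic notation.** $\Delta(d)$ is the probability simplex and $t_\pm=\max(\pm t,0)$. The notation $O_{\mathcal G}$ hides constants that depend only on the game, and $\tilde O$ also hides logarithms. Arithmetic has unit cost. A reduction may rerun a black box from a stored history and random seed.

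**Signal matrix.** Let $\boldsymbol S_a[\sigma,o]=\mathbb 1\{\Phi_{ao}=\sigma\}$, so that $\boldsymbol S_aq$ is the law of the symbol under action $a$.

**Model class.** Let $\mathcal Q$ be any class of maps $\mathcal X\to\Delta(D)$, where $D$ is a number of latent states. A context is a pair $\xi=(x,K)$. Here $K$ is a $d\times D$ column-stochastic matrix, the *channel*, which turns the latent state into an outcome.

**Assumption 2.1 (Realizability).** For some $q^*\in\mathcal Q$, the outcome distribution is $q^*(\xi):=Kq^*(x)$.

Taking $K=I$ gives the model of Balagopalan et al. Conversely, our model is theirs for the class $\{(x,K)\mapsto Kq(x)\}$, whose cardinality is at most $|\mathcal Q|$. Any converse needs some such enlargement: if one action is optimal for all $q\in\mathcal Q$ and all $x$, the regret is zero however hard $\mathcal Q$ is to learn.

A learner *has regret $R$ at horizon $T$* if $\mathbb E\,\mathrm{Reg}_T\le R$ for every $q^*\in\mathcal Q$ and every context distribution.

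### 2.1 Structure of partial monitoring games

The cell of action $a$ is $\mathcal C_a=\{q\in\Delta(d):\mathrm{gap}_a(q)=0\}$. The action is *Pareto optimal* if $\dim\mathcal C_a=d-1$, and the Pareto cells cover the simplex. Two Pareto optimal actions are *neighbors* if $\dim(\mathcal C_a\cap\mathcal C_b)=d-2$. We write

$$[a]=\{c:L_c=L_a\},\qquad \mathcal N_{ab}=\{c:\mathcal C_a\cap\mathcal C_b\subseteq\mathcal C_c\}.$$

A game is *nontrivial* if it has a pair of neighbors.

### 2.2 Observability

A set $B$ of actions *observes* $(a,b)$ if $L_a-L_b$ is a linear combination of rows of the matrices $\boldsymbol S_c$, $c\in B$.

**Definition 2.1.** A game is *globally observable*, *locally observable* or *transparent* if every ordered pair $(a,b)$ of neighbors is observed by $[k]$, by $\mathcal N_{ab}$ or by $[a]$, respectively. It is *opaque* if it is locally observable but not transparent. It is *hard* if it is globally but not locally observable.

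The first two notions are standard. In a transparent game, playing an action and its duplicates is enough to check whether it is optimal.

### 2.3 Active regression oracles

A regression input is a pair $z=(x,w)$ with $w\in[0,1]^D$. Its label is Bernoulli with mean $f^*(z)=w^\top q^*(x)$. This problem does not depend on the game.

**Definition 2.2.** An *active regression oracle* is given $n$ and sees $n$ i.i.d. inputs one at a time. It may request the label of the current input. After $N$ requests in total, it returns a $[0,1]$-valued predictor $\hat f$. It has *$(\pi,\epsilon)$-cost $R$ up to $T$* if

$$\pi\,\mathbb EN+n\,\mathbb E\big(|\hat f(z)-f^*(z)|-\epsilon\big)_+\le R$$

for every $n\le T$, every $q^*\in\mathcal Q$ and every input distribution, where $z$ is a fresh input.

An offline oracle with squared error $\beta/n$, $\beta\ge1$, is a special case. Labeling the first $\min(n,\lceil\sqrt{\beta n}/\epsilon\rceil)$ inputs gives $(\epsilon,\epsilon)$-cost $O(\sqrt{\beta T})$, because $(e-\epsilon)_+\le\min(e,e^2/\epsilon)$ for $e\ge0$.

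## 3 Equivalence between partial monitoring and active regression

Each type of game comes with a set of pairs $(\pi,\epsilon)$.

| Type | Pairs $(\pi,\epsilon)$ | Examples |
|---|---|---|
| Transparent | $(0,0)$ | full information |
| Opaque | $(\epsilon,\epsilon)$ for all $\epsilon\in[0,1]$ | Bernoulli bandits; Example 1; Example 2 with $c\le1/2$ |
| Hard | $(1,0)$ | Example 2 with $c>1/2$ |

**Theorem 3.1 (Equivalence).** *Let $\mathcal G$ be a nontrivial globally observable game, let $\mathcal Q$ be any class, and let $T\ge2$ and $R\ge1$.*

*(a) Oracles with $(\pi,\epsilon)$-cost $R$ up to $T$, for the pairs of $\mathcal G$, yield a learner with regret $O_{\mathcal G}(R\log^3T)$ at horizon $T$.*

*(b) A learner with regret $R$ at horizon $T$ yields, for each pair of $\mathcal G$, an oracle with $(\pi,\epsilon)$-cost $O_{\mathcal G}(R\log^3T)$ up to $T$.*

*Both reductions take polynomial time and use $\mathcal Q$ only through the given black box.*

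No relation between $R$ and $T$ is assumed, so the theorem covers nonparametric rates. It applies to the minimax regret as well as to the best regret attainable in polynomial time. Composing (b) with (a) gives the following.

**Corollary 3.1 (Opaque games are complete).** *A learner with regret $R$ in one opaque game, such as the two-armed bandit or LLM routing, yields a learner with regret $O(R\log^6T)$ in every locally observable game over the same $\mathcal Q$. The constant depends only on the two games.*

**Corollary 3.2 (A fast rate in labels).** *Suppose an opaque game has efficient learners with regret $\sqrt{\beta T}$ for all $T$, where $\beta\ge1$. Then for every $N>\beta$, an efficient active regression algorithm attains expected squared error $\tilde O(\beta/N)$ with $\tilde O(N)$ expected labels and $O(N^2/\beta)$ inputs.*

### 3.1 From an oracle to an efficient learner

The learner uses a subroutine $\mathrm{Signals}(\mathcal A,\pi,\epsilon)$, where $\mathcal A$ maps contexts to sets of actions. It also has a block length $n$ and a default policy $\psi$.

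For each pair $(a,\sigma)$, the subroutine runs the $(\pi,\epsilon)$-oracle for $n$ rounds. The input is $(x,w)$, where $w^\top$ is row $\sigma$ of $\boldsymbol S_aK$ if $a\in\mathcal A(\xi)$, and $w=0$ otherwise. If a label is requested and $a\in\mathcal A(\xi)$, the learner plays $a$ and reports whether the symbol was $\sigma$. We call these *label rounds*. In all other rounds it plays $\psi(\xi)$ and answers any request with $0$. The result is an estimate $\hat s_a(\xi)$ of $\boldsymbol S_aq^*(\xi)$ for each $a\in\mathcal A(\xi)$.

For a nonempty polytope $V\subseteq\Delta(d)$, let $\mathcal A(V)$ contain the Pareto optimal actions whose cells meet $V$. Add to it $\mathcal N_{ab}$ for all neighbors such that $\mathcal C_a\cap\mathcal C_b$ meets $V$. These sets follow the CBP algorithm (Bartók et al., 2012) and can be computed by linear programming.

> **Algorithm 1: Elim.PMSide for locally observable games**
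>
> Let $J=\lceil\log_2T\rceil$ and $\epsilon_j=2^{-j}$, and start with any policy $\psi$. For epochs with block length $n=1,2,4,\dots$:
> 1. Set $V_0(\xi)=\Delta(d)$.
> 2. For $j=1,\dots,J$, run $\mathrm{Signals}(\mathcal A(V_{j-1}),\epsilon_j,\epsilon_j)$ and set
> $$V_j(\xi)=\{q\in V_{j-1}(\xi):\|\boldsymbol S_aq-\hat s_a(\xi)\|_\infty\le2\epsilon_j\ \text{ for all }a\in\mathcal A(V_{j-1}(\xi))\}.$$
> If this set is empty, keep $V_j(\xi)=V_{j-1}(\xi)$.
> 3. Let $\psi(\xi)$ be the first action in $\mathcal A(V_J(\xi))$.

The sets are computed only at contexts that arrive. Unlike inverse gap weighting, the algorithm lets the oracle decide *where* to explore. An action that survives to stage $j$ typically has gap $O_{\mathcal G}(\epsilon_j)$, which explains why price and tolerance are equal. Appendix A gives the analysis, together with the variants for transparent and hard games.

### 3.2 From a learner to an oracle

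We pass through a *threshold game*. Its contexts are i.i.d. pairs $(z,\varphi)$, where $\varphi:[0,1]\to[-2,2]$ is affine. The *margin* is $\mu=\varphi(f^*(z))$. The learner either accepts, with regret $\mu_-$, or rejects, with regret $\mu_+$. It may then request the label of $z$.

**Lemma 3.1 (Simulation).** *A learner with regret $R$ in $\mathcal G$ yields a threshold learner with regret $R'=O_{\mathcal G}(R)$ at the same horizon. If $\mathcal G$ is opaque, it requests labels only when it accepts. If $\mathcal G$ is hard, it requests at most $R'$ labels in expectation.*

Given a threshold function $\tau(z)\in[0,1]$, we want a classifier $h(z)\in\{\pm1\}$ for the sign of $f^*(z)-\tau(z)$. Its signed error is $\mathrm{err}_h(z)=h(z)(\tau(z)-f^*(z))$.

The obstacle in an opaque game is that low regret does not imply few labels. Wherever accepting is optimal or nearly so, the learner can take a label in every round at almost no cost. We therefore let "accept" mean "overturn the previous classifier", and charge a fee for it that grows from stage to stage. Labels are then cheap only where the previous classifier is badly wrong. The bound on the mass of that region halves each time the stage length doubles.

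> **Algorithm 2: Overturn**, given $\tau$, $n\le T$ and $\epsilon\in(0,1]$
>
> Let $I=\lfloor\log_2(n+1)\rfloor$, $\alpha=\epsilon/(2I)$ and $h_0\equiv1$. For $i=1,\dots,I$:
> 1. Run a fresh threshold learner on $n_i=2^{i-1}$ inputs, with $\varphi(y)=h_{i-1}(z)(\tau(z)-y)-(2i-1)\alpha$.
> 2. Freeze its state and random seed at the start of a uniformly random round. This defines a rule that accepts or rejects each $z$.
> 3. Set $h_i(z)=-h_{i-1}(z)$ if the rule accepts $z$, and $h_i(z)=h_{i-1}(z)$ otherwise.
>
> Return $h=h_I$.

**Lemma 3.2 (Guarantee for Algorithm 2).** *Suppose the threshold learner has regret $R'\ge1$ and requests labels only when it accepts. Then Algorithm 2 reads at most $n$ inputs, requests at most $6I^2R'/\epsilon$ labels in expectation, and satisfies $\mathbb E(\mathrm{err}_h(z)-\epsilon)_+\le4R'/n$.*

A binary search over $\tau$ then gives Theorem 3.1(b). The proofs are in Appendix B. Training each stage against the mistakes of the last is in the spirit of boosting (Schapire, 1990). Estimating probabilities through classifiers goes back to Langford and Zadrozny (2005).

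## 4 Offline regression is not necessary

Corollary 3.2 chooses its labels from a much longer stream. We now show that this choice cannot be removed.

**Definition 4.1.** For an integer $\kappa\ge2$, a family $\mathcal P$ of subsets of a finite set $\mathcal X$ is *$\kappa$-decodable* if:

- distinct members share fewer than $\kappa$ points;
- membership in a given member can be tested in polynomial time;
- for nonempty $S\subseteq\mathcal X$, the list $\mathrm{Dec}(S)=\{P\in\mathcal P:|P\cap S|\ge\sqrt{\kappa|S|}\}$ can be computed in polynomial time.

Its model class $\mathcal Q_{\mathcal P}$ has two latent states. Under $P$, the second state has probability $3/4$ if $x\in P$ and $1/4$ otherwise.

The main example is the *Reed–Solomon family*: the graphs in $\mathbb F^2$ of polynomials of degree less than $\kappa$ over a finite field $\mathbb F$. Given $s$ distinct points of $\mathbb F^2$, the algorithm of Guruswami and Sudan (1999) lists in polynomial time all such polynomials through more than $\sqrt{(\kappa-1)s}$ of them. Here $\log|\mathcal Q_{\mathcal P}|=\kappa\log|\mathbb F|$.

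**Theorem 4.1 (Efficient optimal regret).** *For every $\kappa$-decodable family and every $\epsilon\in[0,1]$, there is a polynomial-time oracle for $\mathcal Q_{\mathcal P}$ with $(\epsilon,\epsilon)$-cost $O(\sqrt{\kappa T}\log^3T)$ up to every $T\ge2$. Polynomial-time learners therefore attain regret $\tilde O(\sqrt{\kappa T})$ in every locally observable game and $\tilde O(\kappa^{1/3}T^{2/3})$ in every hard game.*

The oracle uses a dichotomy. If the target's points rarely recur, the unlabeled stream contains enough distinct ones for list decoding. If they recur often, the oracle picks a few points and requests their labels repeatedly until the noise is gone. A passive sample of the same size as the label budget allows neither.

An *offline algorithm* receives $n$ i.i.d. labeled inputs. In both results below it may also be given the input distribution itself, so unlabeled data do not help it.

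**Theorem 4.2 (Black-box separation).** *There are constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $\kappa\le n\le2^{\kappa/4}$. Suppose membership tests and $\mathrm{Dec}$ are supplied as oracles and are the only access to $\mathcal P$. Consider any offline algorithm that takes at most $2^{\kappa/2}$ steps, including the evaluation of its predictor on the support of the inputs. Then for some $\kappa$-decodable family with $2^\kappa$ members, some target and some input distribution, its expected squared error is at least $c\sqrt{\kappa/n}$.*

On the same family, exhaustive least squares has error $O(\kappa/n)$, and Theorem 4.1 gives regret $\tilde O(\sqrt{\kappa T})$ in polynomial time. So no efficient black-box reduction derives fast-rate offline regression from optimal regret.

The exponent is sharp. By Theorem 3.1(b) with $\pi=\epsilon=0$, regret $\sqrt{\kappa T}$ in a nontrivial locally observable game always gives offline error $\tilde O(\sqrt{\kappa/n})$.

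For the explicit family, a fast offline rate would decode far below the Guruswami–Sudan threshold.

**Theorem 4.3 (Reed–Solomon family).** *Fix $\gamma\in(0,1/20]$, and let $n\to\infty$ with $2\le\kappa\le\sqrt n$ and $|\mathbb F|\ge n^2$. Suppose a polynomial-time offline algorithm has expected squared error at most $n^{-3\gamma}\sqrt{\kappa/n}$ for every target and input distribution. Evaluate any polynomial of degree less than $\kappa$ at $n$ distinct points. Keep each value independently with probability $n^{-\gamma}\sqrt{\kappa/n}$, and replace the others by uniform field elements. Then the polynomial can be recovered in polynomial time with probability $1-o(1)$.*

This task is *polynomial reconstruction*. Its hardness below the Guruswami–Sudan threshold, for $\kappa=n^{\Omega(1)}$, has been used as a cryptographic assumption (Naor and Pinkas, 2006; Kiayias and Yung, 2008). Decatur et al. (1999) used codes earlier to separate computational from statistical sample complexity.

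Both results apply to the offline Hellinger oracle of Balagopalan et al. A channel can send the two latent states to outcomes that some action distinguishes, and squared Hellinger distance then dominates squared error. With the slow rate, their regret guarantee for locally observable games is $T^{3/4}$.

## 5 Conclusion and future work

With i.i.d. contexts, efficient exploration in finite games is equivalent to active regression, and it can be strictly easier than fast-rate offline regression. We have not optimized the logarithms or the dependence on the game, and we do not treat adversarial contexts. For the explicit class, the separation rests on a hardness assumption. It would be useful to find other classes on which choosing the labels gives a computational advantage, since Algorithm 1 turns each such advantage into a regret bound.

# Appendix

## A Proof of Theorem 3.1(a)

Let $W$ be the constant of Lemma D.2. Given the past, the inputs in each block of Signals are i.i.d. and their labels have the right law. Let $N$ be the number of label rounds in one call, and let

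$$e(\xi)=\max_{a\in\mathcal A(\xi)}\|\hat s_a(\xi)-\boldsymbol S_aq^*(\xi)\|_\infty.$$

Summing the guarantees of the $km$ blocks gives

$$\pi\,\mathbb EN+n\,\mathbb E(e(\xi)-\epsilon)_+\le kmR.\tag{1}$$

Expectations are over the history and a fresh context. All three algorithms use epochs with $n=1,2,4,\dots$, so there are $O(\log T)$ epochs. The first has $O_{\mathcal G}(\log T)$ rounds. Cutting the last one short only lowers the regret.

**Opaque games.** We analyze an epoch of Algorithm 1. Let $B_j$ be the event that $e(\xi)>2\epsilon_j$ at stage $j$. By (1) and Markov's inequality, $\mathbb P(B_j)\le kmR/(n\epsilon_j)$. Put

$$g_j(\xi)=\max_{a\in\mathcal A(V_j(\xi))}\mathrm{gap}_a(q^*(\xi)).$$

The sets $V_j$ are nested, so the sets $\mathcal A(V_j)$ are nested and $g_j$ is nonincreasing in $j$.

Suppose none of $B_1,\dots,B_j$ occurs. Then $q^*(\xi)\in V_j$, and every $q'\in V_j$ satisfies $\|\boldsymbol S_c(q^*(\xi)-q')\|_\infty\le4\epsilon_j$ for all $c\in\mathcal A(V_j)$. Lemma D.2(b) gives $g_j\le4W\epsilon_j$, which also holds for $j=0$.

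If instead $B_i$ is the first to occur and $i\le j$, then $g_j\le g_{i-1}\le8W\epsilon_i$. Hence

$$\mathbb E(g_j-4W\epsilon_j)_+\le\sum_{i\le j}8W\epsilon_i\,\mathbb P(B_i)\le\frac{8WJkmR}{n}.\tag{2}$$

A label round of stage $j$ has regret at most $8W\epsilon_j+(g_{j-1}(\xi_t)-4W\epsilon_{j-1})_+$. Sum the first term over label rounds using (1). Sum the second over all $kmn$ rounds of the stage using (2). The total is $O_{\mathcal G}(JR)$ per stage, and so $O_{\mathcal G}(J^2R)$ per epoch.

The default policy comes from the previous epoch. By (2), its expected gap is at most $4W/T+16WJkmR/n$. It is played in at most $\min(T,kmJn)$ rounds, which adds $O_{\mathcal G}(J^2R)$. Summing over epochs gives $O_{\mathcal G}(R\log^3T)$.

**Hard games.** In each epoch, run $\mathrm{Signals}([k],1,0)$ once. Let $\hat q(\xi)$ minimize $\max_a\|\boldsymbol S_aq-\hat s_a(\xi)\|_\infty$ over the simplex. The next default policy plays a Pareto optimal action whose cell contains $\hat q(\xi)$.

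The triangle inequality and Lemma D.2(a) bound its gap by $2We(\xi)$, which has expectation at most $2WkmR/n$. Label rounds cost at most $kmR$ by (1). Each epoch therefore costs $O_{\mathcal G}(R)$.

**Transparent games.** Start from a policy $\psi$ that plays Pareto optimal actions. In each epoch, repeat the following step $\lceil2W\rceil$ times. Run $\mathrm{Signals}([\psi(\cdot)],0,0)$. For $a=\psi(\xi)$ and each neighbor $b$, transparency gives an estimate of $(L_a-L_b)q^*(\xi)$ with error at most $We(\xi)$. Move $\psi(\xi)$ to the neighbor with the largest estimate if that estimate is positive.

By Lemma D.2(c), the new gap is at most $(1-1/W)$ times the old gap, plus $2We(\xi)$. Let $u_n$ be the expected gap at the start of the epoch with block length $n$. For a constant $C$ depending on $\mathcal G$,

$$u_{2n}\le u_n/4+CR/n,$$

and all intermediate policies have expected gap at most $u_n+CR/n$. By induction $nu_n\le\max(1,4CR)$. Every action played is a duplicate of $\psi(\xi)$, so each epoch costs $O_{\mathcal G}(R)$. ∎

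## B Proofs for Section 3.2

### B.1 Proof of Lemma 3.1

We use a segment of the kind that appears in the lower bounds of Bartók et al. (2014).

If $\mathcal G$ is opaque, choose neighbors $(a,b)$ not observed by $B=[a]$. If it is hard, choose neighbors not observed by $B=\mathcal N_{ab}$. In both cases there is $v\in\mathbb R^d$ with

$$(L_a-L_b)v=1,\qquad \boldsymbol S_cv=0\ \text{ for all }c\in B.$$

The rows of $\boldsymbol S_a$ sum to $\boldsymbol 1^\top$, so $\boldsymbol 1^\top v=0$. If $\mathcal G$ is transparent, take any neighbors, $B=\emptyset$, and any $v$ with $\boldsymbol 1^\top v=0$ and $(L_a-L_b)v=1$.

Let $q_0$ and $\theta_c$ be as in Lemma D.1(c). Choose $\eta\in(0,1]$ so that, for $|t|\le\eta$, the point $q_0+tv$ lies in the simplex and every action outside $\mathcal N_{ab}$ has gap at least $\eta$ there. For $c\in\mathcal N_{ab}$ and such $t$,

$$\mathrm{gap}_c(q_0+tv)=(1-\theta_c)t_++\theta_ct_-.\tag{3}$$

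Given a threshold context $((x,w),\varphi)$, show the learner $(x,K)$, where column $i$ of $K$ is $q_0+\frac\eta2\varphi(w_i)v$. These contexts are i.i.d. Since $\varphi$ is affine, $Kq^*(x)=q_0+\frac\eta2\mu v$. Reject if the learner's action $c$ lies in $[a]$, and accept otherwise.

If $c\in B$, return a symbol drawn from $\boldsymbol S_cq_0$. If $c\notin B$, request the label $y$ and draw the symbol from $\boldsymbol S_c(q_0+\frac\eta2\varphi(y)v)$. Either way the symbol has law $\boldsymbol S_cKq^*(x)$, so the learner's guarantee applies.

Let $\theta$ be the smallest positive $\theta_c$. By (3), rejecting has gap $\eta\mu_+/2$. Accepting has gap at least $\eta\theta\mu_-/2$, both inside and outside $\mathcal N_{ab}$. So we may take $R'=2R/(\eta\theta)$.

In the opaque case, a label is requested exactly when we accept. In the hard case, each request has gap at least $\eta$, so there are at most $R/\eta\le R'$ requests in expectation. ∎

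### B.2 Proof of Lemma 3.2

Per-round regret is nonnegative, so the bound $R'$ also holds for runs shorter than $T$. The context of a round is independent of the state and seed at its start. The rule frozen in stage $i$ therefore has expected regret at most $R'/n_i$ on a fresh input.

Write $\mathrm{err}_i=\mathrm{err}_{h_i}$. The margin in stage $i$ is $\mu=\mathrm{err}_{i-1}-(2i-1)\alpha$.

- If the rule rejects, then $\mathrm{err}_i=\mathrm{err}_{i-1}$ and its regret is $(\mathrm{err}_i-(2i-1)\alpha)_+$.
- If it accepts, then $\mathrm{err}_i=-\mathrm{err}_{i-1}$ and its regret is $(\mathrm{err}_i+(2i-1)\alpha)_+$.

Combining the two cases and applying Markov's inequality,

$$\mathbb E\big(\mathrm{err}_i-(2i-1)\alpha\big)_+\le\frac{R'}{n_i},\qquad \mathbb P(\mathrm{err}_i>2i\alpha)\le\frac{R'}{\alpha n_i}.\tag{4}$$

The error bound follows at $i=I$, since $(2I-1)\alpha\le\epsilon$ and $n_I\ge n/4$. The number of inputs is $2^I-1\le n$.

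Now count the labels in stage $i+1$. By (4), the expected number of inputs with $\mathrm{err}_i>2i\alpha$ is at most $2R'/\alpha$. Every other input has $\mu\le-\alpha$, so accepting it costs at least $\alpha$. At most $R'/\alpha$ of those are accepted in expectation. Stage 1 uses at most one label. The total is at most $3IR'/\alpha=6I^2R'/\epsilon$. ∎

### B.3 Proof of Theorem 3.1(b)

We first construct a classifier for a given $\tau$ from $n'$ inputs. If $\epsilon>0$, the game is opaque and we use Algorithm 2. If $\epsilon=0$, run the threshold learner once with $\varphi(y)=y-\tau(z)$, freeze it at a random round, and let $h=1$ exactly where it accepts. Its regret at $z$ is $(\mathrm{err}_h)_+$, so $\mathbb E(\mathrm{err}_h)_+\le R'/n'$. In a hard game this uses at most $R'$ labels in expectation. For every pair of $\mathcal G$ we thus have

$$\pi\,\mathbb EN=O(R'\log^2T),\qquad\mathbb E(\mathrm{err}_h-\epsilon)_+\le4R'/n'.$$

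Let $J=\lceil\log_2T\rceil$. If $n<J$, a constant predictor has cost at most $J$. Otherwise let $n'=\lfloor n/J\rfloor$, and give each $z$ the interval $[0,1]$. For $j=1,\dots,J$, let $\tau_j(z)$ be the midpoint of its interval and train a classifier $h^{(j)}$ on $n'$ fresh inputs. Keep the upper half if $h^{(j)}(z)=1$, and the lower half otherwise. Let $\hat f(z)$ be the final midpoint.

If $f^*(z)$ lies outside the final interval, the nearest endpoint is some $\tau_j(z)$, at distance $\mathrm{err}_{h^{(j)}}(z)$. Therefore

$$(|\hat f-f^*|-\epsilon)_+\le\frac1T+\sum_{j=1}^J(\mathrm{err}_{h^{(j)}}-\epsilon)_+.$$

The error term of the cost is at most $1+8J^2R'$, and the label term is $O(R'\log^3T)$. Evaluating $\hat f$ calls $O(\log^2T)$ frozen rules in sequence, so the reduction takes polynomial time. ∎

### B.4 Proof of Corollary 3.2

Let $J=\lceil\log_2\sqrt{N/\beta}\rceil$. For $j=1,\dots,J$, apply Theorem 3.1(b) with $\epsilon_j=2^{-j}$ and $n=T=\lceil8N^2\epsilon_j^2/\beta\rceil$. The cost is $\tilde O(N\epsilon_j)$. So the run uses $\tilde O(N)$ labels, and the interval $\hat f_j(z)\pm2\epsilon_j$ misses $f^*(z)$ with probability $\tilde O(\beta/(N\epsilon_j^2))$.

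Starting from $[0,1]$, intersect these intervals in order, stopping before the intersection becomes empty. Output its midpoint. The error is at most $8\epsilon_j$ if the first miss is at $j$, and at most $4\epsilon_J$ if there is none. Summing the squared errors over these cases gives $\tilde O(\beta/N)$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

For $P\subseteq\mathcal X$ and $z=(x,w)$, write

$$f_P(z)=f_\emptyset(z)+s(z)\mathbb 1\{x\in P\},\qquad f_\emptyset(z)=\frac{3w_1+w_2}4,\qquad s(z)=\frac{w_2-w_1}2.$$

The target is $f_{P^*}$ for some $P^*\in\mathcal P$. We bound the cost on $n$ inputs by $O(\sqrt{\kappa n}\log^3n)$, and may assume that $n$ exceeds a large constant. Let $J=\lceil\log_2n\rceil$, $n'=\lfloor n/(4J)\rfloor$ and $\ell=\lceil2\ln n\rceil$.

For $\lambda\in\{2^{-1},\dots,2^{-J}\}$, *band $\lambda$* consists of the inputs with $\lambda/2<|s(z)|\le\lambda$. Predict $f_\emptyset$ outside all bands and on bands with $\lambda<\epsilon$. This costs at most $1$. Each remaining band receives its own $4n'$ inputs. It suffices to show that each costs $O(n\ell\sqrt{\kappa/n'})$.

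Fix a band, and put

$$u=\lceil8\ell/\lambda^2\rceil,\qquad M=\lfloor n'/(2u)\rfloor.$$

If $M<64\kappa\ell$, then $\lambda=O(\ell\sqrt{\kappa/n'})$ and predicting $f_\emptyset$ is good enough. Otherwise let $\delta=8\sqrt{\kappa\ell/M}\le1$. Then

$$\delta^2M=64\kappa\ell,\qquad\lambda\delta=O(\ell\sqrt{\kappa/n'}).\tag{5}$$

The oracle takes four steps, each reading at most $n'$ inputs.

1. Read $M$ inputs, and let $S$ be the set of their points $x$.
2. Read $\lceil\delta M/4\rceil$ inputs, and call their points *probes*.
3. Read $n'$ inputs. Request a label whenever the input is in the band and its point is a probe with fewer than $u$ labels. Let $Y$ contain the probes that received $u$ labels and for which $\sum\mathrm{sign}(s(z))\,(y-f_\emptyset(z)-s(z)/2)>0$, summed over those labels.
4. Label $\lceil\delta n'\rceil$ inputs. Using those in the band, choose $\hat P$ by least squares from $\mathrm{Dec}(S)\cup\mathrm{Dec}(Y)\cup\{Y\}$, where $\mathrm{Dec}(\emptyset)=\emptyset$. Predict $f_{\hat P}$ on the band.

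This uses $O(\delta n)$ labels at price $\epsilon\le\lambda$, which is within budget by (5).

Let $\nu(A)$ be the probability that an input lies in the band and has $x\in A$. Call $x$ *heavy* if $\nu(\{x\})\ge1/M$, and *light* otherwise.

**Light points.** Suppose the light points of $P^*$ have mass at least $\delta/2$. While step 1 has seen fewer than $\delta M/4$ of them, the next input brings a new one with probability at least $\delta/4$. By a Chernoff bound, except with probability $e^{-\delta M/32}\le e^{-\ell}$,

$$|S\cap P^*|\ge\delta M/8=\sqrt{\kappa\ell M}\ge\sqrt{\kappa|S|}.$$

In that case $P^*\in\mathrm{Dec}(S)$.

**Heavy points.** While the heavy points of $P^*$ that are not yet probes have mass at least $\delta/2$, the next input of step 2 adds one with probability at least $\delta/2$. The corresponding binomial variable has mean at least $\delta^2M/8=8\kappa\ell$. So, except with probability $e^{-\ell}$, either $\kappa$ heavy points of $P^*$ are probes or the remaining ones have mass below $\delta/2$.

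A heavy probe appears in the band at least $2u$ times in expectation during step 3. It receives $u$ labels except with probability $e^{-u/4}\le e^{-\ell}$.

Given the inputs, the terms in the test of step 3 are independent and have range of length one. Their means exceed $\lambda/4$ if $x\in P^*$ and are below $-\lambda/4$ otherwise. By Hoeffding's inequality, each test errs with probability at most $e^{-u\lambda^2/8}\le e^{-\ell}$.

**Selection.** All these events hold together with probability $1-O(1/n)$. On them, $Y\subseteq P^*$, and $Y$ contains every heavy probe in $P^*$. If $|Y|\ge\kappa$, then $P^*\in\mathrm{Dec}(Y)$. So either $P^*$ is a candidate in step 4, or $\nu(P^*\setminus Y)\le\delta$.

The best candidate thus has expected squared error $O(\lambda^2\delta)$ on the band. There are at most $2n+1$ candidates by Lemma D.3. Lemma D.4, applied with labels and predictors set to zero outside the band, bounds the expected squared error of $f_{\hat P}$ by

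$$O\big(\lambda^2\delta+\ell/(\delta n')\big)=O(\lambda^2\delta).$$

The equality uses $\lambda^2\delta^2n'\ge2u\lambda^2\delta^2M\ge\ell$. Every nonzero error on the band exceeds $\lambda/2$, so the expected absolute error is $O(\lambda\delta)$. By (5), this proves the cost bound.

The regret bound for locally observable games follows from Theorem 3.1(a). For hard games, run the $(0,0)$-oracle on only the first $\min(n,\lceil\kappa^{1/3}T^{2/3}\rceil)$ inputs. This has $(1,0)$-cost $\tilde O(\kappa^{1/3}T^{2/3})$. ∎

### C.2 Proof of Theorem 4.2

Here $o(1)$ refers to $\kappa\to\infty$. All inputs have $w=(0,1)$, so $f^*=\frac14+\frac12\mathbb 1\{x\in P^*\}$.

**The instance.** Let $M=2^\kappa$ and $\mathcal X=[M]^2$. Draw independent uniform functions $g_1,\dots,g_M,h:[M]\to[M]$ and a uniform index $j^*$. The *decoy* family consists of the graphs of the $g_j$. The *real* family replaces $g_{j^*}$ by $h$, and $P^*$ is the graph of $h$.

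Two random functions agree in at least $\kappa$ places with probability at most $1/\kappa!$. Since $4^\kappa/\kappa!=o(1)$, both families satisfy the intersection condition with probability $1-o(1)$.

Let $\delta=c_1\sqrt{\kappa/n}$, where $4e^8c_1^2=1/3600$. For $i\in[n]$, draw independent $\zeta_i\sim\mathrm{Ber}(\delta)$. Set $v_i=h(i)$ if $\zeta_i=1$, and otherwise draw $v_i$ uniformly from the other $M-1$ values. The input distribution is uniform on the points $x_i=(i,v_i)$. Let $n_i$ count the examples at $x_i$.

**The decoy run.** Run the algorithm on these examples, but with the oracles of the decoy family. This run is determined by $\mathcal V$, which consists of the $g_j$, the $v_i$, the examples and the seed. The $v_i$ are uniform and independent of $\zeta$. Hence, given $\mathcal V$:

- $j^*$ is uniform;
- the $\zeta_i$ are independent with means $p_i\le2\delta\,3^{n_i}$, and $p_i=\delta$ if $n_i=0$;
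- any point other than the $x_i$ lies in $P^*$ with probability at most $1/(M-1)$.

With probability $1-o(1)$, at least $n/4$ indices have $n_i=0$. At each of them, the decoy prediction errs by at least $1/4$ with conditional probability at least $\delta$, independently. Since $\delta n\ge c_1\kappa$, there are at least $\delta n/8$ such errors with probability $1-o(1)$. The squared error is then at least $\delta/128$.

**Coupling with the real run.** The two runs agree unless one of the following happens in the decoy run:

1. the index $j^*$ is used in a membership test or returned by $\mathrm{Dec}$;
2. a queried set contains a point of $P^*$ other than the $x_i$;
3. a queried set $S$ has $\sum_{i:x_i\in S}\zeta_i\ge\sqrt{\kappa|S|}$.

By the time bound and Lemma D.3, the first two events have probability $o(1)$.

For the third, note that $\mathbb E\,9^{n_i}=(1+8/n)^n\le e^8$. So $\mathbb E\sum_ip_i^2\le\kappa/3600$, and $\sum_ip_i^2\le\kappa/36$ with probability at least $0.99$. On this event, Cauchy–Schwarz gives $\sum_{i:x_i\in S}p_i\le\sqrt{\kappa|S|}/6$ for every $S$.

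Event 3 requires $|S|\ge\kappa$. The Chernoff bound $\mathbb P(X\ge t)\le2^{-t}$, valid for $t\ge6\mathbb EX$, then bounds its conditional probability by $2^{-\kappa}$ per query. There are at most $2^{\kappa/2}$ queries.

So for large $\kappa$, with probability at least $1/2$, the real family is $\kappa$-decodable and the real run has error at least $\delta/128$. By averaging, some such family, target and distribution give expected error at least $\delta/256$. ∎

### C.3 Proof of Theorem 4.3

Let $\delta'=n^{-\gamma}\sqrt{\kappa/n}$ and $\delta=n^{-\gamma}\delta'$. The received word has no labels, so we generate labels first and then thin the word to match them.

Draw independent $\zeta_i'\sim\mathrm{Ber}(\delta)$. Draw $n$ uniform indices, labeling each occurrence of $i$ with mean $\frac14+\frac12\zeta_i'$. Let $p_i$ be the posterior mean of $\zeta_i'$ given these labels. With probability $1-o(1)$, no index occurs more than $O(\log n/\log\log n)$ times. Then $p_i\le\delta n^{o(1)}\le\delta'$ for all $i$.

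Keep symbol $i$ of the word with probability $p_i/\delta'$, and otherwise replace it by a uniform field element. Let $\zeta_i$ indicate that it survived both the original noise and this step. Given the labels, the $\zeta_i$ are independent with means $p_i$, exactly like the $\zeta_i'$. Also, no replaced symbol is correct, except with probability at most $1/n$.

So, up to $o(1)$ in total variation, we hold a labeled sample from the uniform distribution on the $n$ points of the new word. Each point lies on the polynomial independently with probability $\delta$.

Run the offline algorithm, and let $S$ contain the points with prediction above $1/2$. By Markov's inequality, the squared error is at most $\delta/64$ with probability $1-o(1)$. Then at most $\delta n/4$ points are misclassified. With probability $1-o(1)$, the polynomial passes through between $3\delta n/4$ and $5\delta n/4$ of the points. Hence $|S|\le3\delta n/2$, and at least $\delta n/2$ points of $S$ lie on the polynomial.

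Since $\delta n/\kappa\to\infty$, the polynomial belongs to $\mathrm{Dec}(S)$. Any other polynomial meets $S$ in fewer than $\kappa+\delta n/4$ points, so we output the member of the list with the largest agreement. ∎

## D Auxiliary lemmata

The facts in Lemma D.1 are standard (Bartók et al., 2014; Lattimore and Szepesvári, 2020, Chapter 37). We include proofs that allow degenerate and duplicate actions.

**Lemma D.1.** *Let $a,b$ be Pareto optimal.*

*(a) If $q'\in\mathcal C_a$ and $q\in\mathcal C_b$, there is a path of fewer than $k$ neighbor steps from $a$ to a member of $[b]$ such that the common face of each step meets the segment $[q',q]$.*

*(b) If $q\notin\mathcal C_a$, some neighbor of $a$ has strictly smaller loss at $q$.*

*(c) Let $a,b$ be neighbors and let $q_0$ lie in the relative interior of $\mathcal C_a\cap\mathcal C_b$. Then $q_0$ has positive entries, and $\mathcal N_{ab}$ is the set of actions optimal at $q_0$. Each $c\in\mathcal N_{ab}$ has $L_c=(1-\theta_c)L_a+\theta_cL_b$ with $\theta_c\in[0,1]$.*

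*Proof.* Call an intersection of two Pareto cells *thin* if its dimension is at most $d-3$. The affine hull of a thin set and a fixed point $u$ has dimension at most $d-2$. So for almost every $u'$, the segment $[u',u)$ avoids all thin sets.

(a) Take $u$ interior to $\mathcal C_b$, and such a $u'$ interior to $\mathcal C_a$. The closed Pareto cells cover $[u',u]$, and distinct cells that share a point of it are neighbors. Connectedness gives a simple path. Let $u\to q$ and $u'\to q'$ along a sequence on which the path is constant, and use compactness.

(b) Take $u=q$, and such a $u'$ interior to $\mathcal C_a$. The segment leaves $\mathcal C_a$ before reaching $q$ and enters the cell of a neighbor $c$. The function $L_a-L_c$ is zero at the crossing and positive just after it. So it is positive at $q$.

(c) The face $\mathcal C_a\cap\mathcal C_b$ spans the kernel of $L_a-L_b$. A linear function that is nonnegative on the face and zero at $q_0$ vanishes on the whole face, so it is a multiple of $L_a-L_b$. A coordinate function cannot be such a multiple, because $L_a-L_b$ changes sign on the simplex. So $q_0$ is positive. If $c$ is optimal at $q_0$, the same argument gives $c\in\mathcal N_{ab}$ and $L_c-L_a=\theta_c(L_b-L_a)$. Evaluating in the interiors of $\mathcal C_a$ and $\mathcal C_b$ gives $0\le\theta_c\le1$. ∎

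For each ordered pair of neighbors, fix a linear combination that witnesses the strongest condition of Definition 2.1 satisfied by $\mathcal G$.

**Lemma D.2.** *There is $W\ge1$, depending only on $\mathcal G$ and bounding the $\ell_1$ norm of the coefficients of each witness, such that the following hold.*

*(a) If $\mathcal G$ is globally observable, $a$ is Pareto optimal and $q'\in\mathcal C_a$, then $\mathrm{gap}_a(q)\le W\max_c\|\boldsymbol S_c(q-q')\|_\infty$.*

*(b) If $\mathcal G$ is locally observable, $q\in V$ and $a\in\mathcal A(V)$, then $\mathrm{gap}_a(q)\le W\max_{q'\in V,\,c\in\mathcal A(V)}\|\boldsymbol S_c(q-q')\|_\infty$.*

*(c) If $a$ is Pareto optimal, then $\mathrm{gap}_a(q)\le W\max_b((L_a-L_b)q)_+$, where $b$ ranges over the neighbors of $a$.*

*Proof.* For (a), let $b$ be Pareto optimal with $q\in\mathcal C_b$. Since $(L_a-L_b)q'\le0$, we have $\mathrm{gap}_a(q)\le(L_a-L_b)(q-q')$. Telescope along the path of Lemma D.1(a), and apply the witness of each step.

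For (b), first let $a$ be Pareto optimal with $q'\in\mathcal C_a\cap V$. The segment $[q',q]$ lies in $V$, so the same argument uses only actions of $\mathcal A(V)$. By Lemma D.1(c), the loss of any other action in $\mathcal A(V)$ is a convex combination of the losses of two such actions.

For (c), Lemma D.1(b) shows that $a$ is optimal wherever no neighbor beats it. By Farkas' lemma, each $L_a-L_c$ is then entrywise at most a nonnegative combination of the rows $L_a-L_b$ over neighbors $b$. ∎

**Lemma D.3 (Johnson bound).** *If distinct members of $\mathcal P$ share fewer than $\kappa$ points, then $|\mathrm{Dec}(S)|\le|S|$.*

*Proof.* Suppose the list has $r\ge1$ members. Trim each to $t=\lceil\sqrt{\kappa|S|}\rceil\le|S|$ points of $S$. Cauchy–Schwarz gives $(rt)^2/|S|\le rt+r(r-1)(\kappa-1)$. Hence $r\kappa\le t+r(\kappa-1)$, so $r\le t$. ∎

**Lemma D.4 (Györfi et al., 2002, Theorem 7.1).** *Let $\mathcal H$ be a finite set of $[0,1]$-valued functions. Least squares over $\mathcal H$ on $N$ i.i.d. examples, with labels in $[0,1]$ and regression function $f^*$, returns $\hat h$ with*

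$$\mathbb E\|\hat h-f^*\|_2^2\le2\min_{h\in\mathcal H}\|h-f^*\|_2^2+\frac{C(1+\ln|\mathcal H|)}N,$$

*where $C$ is a universal constant.*
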